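# Exact Long-Horizon Distribution Shift in System Level Synthesis With Time-Invariant Model Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust system level synthesis (DR-SLS) covers the true closed-loop distribution by a Wasserstein ball around the predicted one, with a radius obtained from a small-gain bound. This paper asks how large the radius must be when the model mismatch is time-invariant, of unrestricted order, and bounded in the induced 1-norm. For affine output feedback with a time-invariant gain, we give an explicit radius that is valid on every horizon without a small-gain condition. It is exact in the long-horizon limit for nominally stabilizing policies with summable samples and predictions. We then optimize over all affine policies, allowing time-varying and horizon-dependent gains. Up to factors given by the size of the data, the best radius equals the smallest worst-case amplification of the innovations. In the long-horizon limit, time-varying gains cannot reduce this amplification, and it is finite exactly when the mismatch bound $\gamma_1$ is below a frequency-domain margin $\gamma^\star$. For unstable single-input single-output models without eigenvalues on the unit circle, it has exact order $(1-\gamma_1/\gamma^\star)^{-3/2}$. The margin $\gamma^\star$ can exceed the small-gain margin by a factor proportional to the model order.

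## I. Introduction

A predictive controller is designed from an approximate model and finitely many disturbance samples, so the trajectories it produces do not have the distribution it predicts. Distributionally robust optimization protects against such a shift by optimizing over a Wasserstein ball [1]. System level synthesis (SLS) brings feedback into this approach by making the closed-loop responses the decision variables [2].

Under model mismatch, the shift depends on the controller. Micheli, Tsiamis and Lygeros [3] bounded it for state feedback. Li, Shi, Jones, Yorke-Smith and Keviczky [4] treated affine output feedback for systems in innovation form. Their design requires $\gamma_1\|\Phi_u\|\le\rho<1$, where $\gamma_1$ bounds the mismatch and $\Phi_u$ is the input response. Their radius contains the factor $1/(1-\rho)$.

Small-gain bounds of this type are exact for worst-case peak-to-peak gains under *time-varying* perturbations, as shown by Khammash and Pearson [5] and carried over to SLS by Matni and Sarma [6]. In [4], however, the plant and the model are both time-invariant, and so is their difference. For such perturbations, robust stability is known to be a frequency-domain property [7], [8], but we know of no exact expression for worst-case 1-norm performance. Results showing that time-varying compensation brings no benefit concern stabilization, nominal performance, or time-varying perturbations [8], [9].

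We therefore ask: *what is the smallest Wasserstein radius that covers all time-invariant mismatches, and how small can an affine policy make it?* The contributions are the following.

- For a time-invariant gain, we derive a radius that is valid on every horizon and never exceeds that of [4]. For nominally stabilizing policies with summable samples and predictions, its long-horizon limit is the exact worst-case shift (Theorem 1).
- In the same setting, time-invariant gains are optimal for one sample, and optimal within an explicit factor for several samples (Theorem 2).
- For arbitrary samples, the best radius is governed by a worst-case amplification. We characterize its long-horizon optimum over all time-varying gains, and the largest mismatch range in which it is finite (Proposition 1 and Theorem 3).
- For unstable single-input single-output (SISO) models without eigenvalues on the unit circle, this optimum diverges with exponent exactly $3/2$ at the end of that range (Theorem 4).

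Three classical ideas enter the proofs: averaging a controller over time [9], using widely spaced frequencies to prevent cancellation in absolutely convergent Fourier series (see [10]), and the $\sqrt k$ growth of the 1-norm of the $k$th power of an all-pass function [11], [12]. Here the averaging must handle an objective that involves all powers of the response. Likewise, the $\sqrt k$ lower bound must hold uniformly over all feasible responses, which need not be all-pass.

Section II states the problem. Section III expands the closed-loop response and constructs the time average. Section IV contains the main results, Section V gives examples, and Section VI concludes.

**Notation**: Signals are indexed by $t\ge0$. Operators are linear and causal, with blocks $F[t,t']$. The symbol $\|\cdot\|$ is the 1-norm of a vector or signal, and the induced 1-norm of a matrix or operator. Its restriction to times $0,\dots,T$ is $\|\cdot\|_T$. An operator is *stable* if its norm is finite. Signals and time-invariant operators are identified with power series in the unit delay $z$. The $l$th unit vector is $\iota_l$. For a multi-index $\alpha$, we write $a^\alpha=\prod_l a_l^{\alpha_l}$, $|\alpha|=\sum_l\alpha_l$ and $\alpha!=\prod_l\alpha_l!$.

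## II. Problem Formulation

The nominal model is in innovation form,
$$
x_{t+1}=Ax_t+Bu_t+Le_t,\qquad y_t=Cx_t+Du_t+e_t,
$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t,e_t\in\mathbb R^q$. Equivalently, $y=\hat Gu+\hat y_0+\hat\Theta e$, where
$$
\hat G=D+zC(I-zA)^{-1}B,\quad \hat\Theta=I+zC(I-zA)^{-1}L,\quad \hat y_0=C(I-zA)^{-1}x_0 .
$$
The following two assumptions hold throughout.

**Assumption 1:** The pair $(A,B)$ is stabilizable and $A-LC$ is Schur stable.

Consequently $\hat\Theta^{-1}$ is stable, and $\hat\Theta^{-1}\hat y_0=C(I-z(A-LC))^{-1}x_0$ is summable.

Let $e_1,\dots,e_N$ be sample trajectories with empirical distribution $\overline{\mathbb P}_e$. Let $d_W$ be the 1-Wasserstein distance with the 1-norm as transport cost.

**Assumption 2:** The true system is
$$
y=(\hat G+\Delta)u+\hat y_0+\tilde y_0+(\hat\Theta+\tilde\Theta)e,\qquad e\sim\mathbb P_e, \tag{1}
$$
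where $\Delta$ and $\tilde\Theta$ are time-invariant, of any order, and
$$
\|\Delta\|\le\gamma_1,\quad\|\tilde\Theta\|\le\gamma_2,\quad\|\tilde y_0\|\le\gamma_3,\quad d_W(\mathbb P_e,\overline{\mathbb P}_e)\le\kappa .
$$
Here $\gamma_1,\kappa>0$ and $\gamma_2,\gamma_3\ge0$. On a finite horizon, all objects are truncated.

These are the uncertainty bounds of [4], with time invariance retained. A policy $\pi$ is a law $u=Ky+p$ with $K$ strictly causal. The gain $K$ may be time-varying unless stated otherwise, and the bias $p$ is an arbitrary signal. Write $\eta=\operatorname{col}(y,u)$ for the true response. Let $\hat\eta_i$ be the nominal response to $e_i$, with input part $\hat u_i$.

*Definition* 1. (Smallest valid radius) On the horizon $T$, let
$$
\varepsilon_T(\pi)=\sup d_W\Big(\mathbb P_\eta,\frac1N\sum_i\delta(\hat\eta_i)\Big),\qquad J_T(\pi)=\sup\mathbb E\|\eta\|_T,
$$
where the suprema range over Assumption 2. The predicted cost is $\hat J_T=\frac1N\sum_i\|\hat\eta_i\|_T$.

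An uncertainty on one horizon extends to a longer one by padding with zeros the impulse responses, $\tilde y_0$, and the displacement of $e$ from the sample to which it is coupled. All three quantities are therefore nondecreasing in $T$. Dropping the subscript $T$ denotes the limit in $[0,\infty]$. Since the norm is 1-Lipschitz,
$$
J_T\le\hat J_T+\varepsilon_T. \tag{2}
$$

For a cost $h$ and a constraint $g$ with Lipschitz constants $l_h$ and $l_g$, the design of [4] has the form
$$
\min_\pi\ \frac1N\sum_ih(\hat\eta_i)+l_h\bar\varepsilon(\pi)\quad\text{s.t.}\quad\frac1N\sum_ig(\hat\eta_i)+l_g\bar\varepsilon(\pi)\le0. \tag{3}
$$
Its ambiguity ball contains every possible closed-loop distribution exactly when $\bar\varepsilon\ge\varepsilon_T$.

## III. System Level Synthesis With Time-Invariant Mismatch

### A. Closed-Loop Response Under Mismatch

By [4, Theorem 1], policies correspond to pairs $\Phi=\operatorname{col}(\Phi_y,\Phi_u)$ and $\phi=\operatorname{col}(\phi_y,\phi_u)$ such that
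$$
\Phi_y=I+\hat G\Phi_u,\qquad\phi_y=\hat G\phi_u,\qquad\Phi_u\text{ is strictly causal}. \tag{4}
$$
The correspondence is $K=\Phi_u\Phi_y^{-1}$ and $p=\phi_u-K\phi_y$. The predictions are $\hat\eta_i=\Phi(\hat y_0+\hat\Theta e_i)+\phi$. The gain is time-invariant exactly when $\Phi$ is.

Call a policy *admissible* if $\Phi\hat\Theta$ is stable and every $\hat\eta_i$ is summable. Then $\Phi=(\Phi\hat\Theta)\hat\Theta^{-1}$ is stable too. Any other policy has $J=\infty$, because $\hat J_T\le J_T$, and translating the samples gives $\kappa\|\Phi\hat\Theta\|_T\le2J_T$. Let $\mathcal S$ be the set of time-invariant $\Phi$ satisfying (4) with $\Phi\hat\Theta$ stable. Observer-based feedback shows that $\mathcal S$ is nonempty.

Put $V(X)=\Phi(I-X\Phi_u)^{-1}=\sum_{k\ge0}\Phi(X\Phi_u)^k$. By strict causality, this sum is finite on each horizon. If $e=e_i+d$, then (1) is the nominal system with the additional output disturbance
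$$
w=\Delta u+\tilde\Theta e_i+\tilde y_0+(\hat\Theta+\tilde\Theta)d .
$$
Hence $\eta=\hat\eta_i+\Phi w$. Substituting $u=\hat u_i+\Phi_uw$ gives
$$
\eta-\hat\eta_i=V(\Delta)\big[\Delta\hat u_i+\tilde\Theta e_i+\tilde y_0+(\hat\Theta+\tilde\Theta)d\big]. \tag{5}
$$

List the scalar entries of $(\Delta,\tilde\Theta,\tilde y_0,d)$ as power series $\xi_1,\dots,\xi_r$. For time-invariant $\Phi$, replace them by commuting scalar variables $\zeta=(\zeta_\Delta,\zeta_\Theta,\zeta_y,\zeta_d)$ and expand:
$$
H_i(\zeta):=V(\zeta_\Delta)\big[\zeta_\Delta\hat u_i+\zeta_\Theta e_i+\zeta_y+(\hat\Theta+\zeta_\Theta)\zeta_d\big]=\sum_{\alpha\ne0}H_{i,\alpha}\zeta^\alpha. \tag{6}
$$
Each $H_{i,\alpha}$ is a signal that vanishes before time $|\alpha|-2$. Scalar convolutions commute, so (5) becomes
$$
\eta-\hat\eta_i=\sum_{\alpha\ne0}H_{i,\alpha}\xi^\alpha. \tag{7}
$$

### B. Averaging a Time-Varying Response

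An *invariant mean* is a positive, shift-invariant linear functional on bounded sequences that maps $1$ to $1$. It vanishes on finitely supported sequences. These means form a nonempty weak-* compact convex set, and we fix an extreme point $\mathsf m$ of this set.

For a stable operator $F$, define the time-invariant operator $\bar F$ by its impulse response
$$
\bar F_t=\mathsf m_{t'}\,F[t'+t,t'] .
$$
Positivity gives $\|\bar F\|\le\|F\|$. Each entry of a product of causal operators is a finite sum. So if $\Phi\hat\Theta$ is stable, invariance gives $\bar\Phi_y=I+\hat G\bar\Phi_u$ and $\overline{\Phi\hat\Theta}=\bar\Phi\hat\Theta$. Thus $\bar\Phi\in\mathcal S$.

Extremality of $\mathsf m$ allows products to be averaged as well. For bounded functions of $\tau=(\tau_1,\dots,\tau_{k_0})$, let $\mathsf M=\mathsf m_{\tau_1}\cdots\mathsf m_{\tau_{k_0}}$, with the last variable averaged first.

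**Lemma 1:** (factorization of means) Let $j_1,\dots,j_k$ be distinct indices in any order, and put $\sigma_\nu=\tau_{j_1}+\dots+\tau_{j_\nu}$. For bounded sequences $f_1,\dots,f_k$,
$$
\mathsf M\prod_{\nu=1}^kf_\nu(\sigma_\nu)=\prod_{\nu=1}^k\mathsf m(f_\nu).
$$

**Proof**: View $\mathsf m$ as a shift-invariant probability measure on the Stone–Čech compactification of the nonnegative integers. Being extreme, it is ergodic. Let $U$ be the isometry of $L^2(\mathsf m)$ induced by $(Uf)(t)=f(t+1)$. By the mean ergodic theorem, its Cesàro averages converge strongly to the projection $P_0$ onto the constants. By invariance, $\mathsf m_t\langle f,U^tf'\rangle$ does not change when $f'$ is replaced by one of its Cesàro averages. Therefore
$$
\mathsf m_t\langle f,U^tf'\rangle=\langle f,P_0f'\rangle\qquad\text{for all }f,f'\in L^2(\mathsf m). \tag{8}
$$

We use induction on $k$, the case $k=0$ being trivial. Let $j_\nu$ be the largest index, so that $\tau_{j_\nu}$ is averaged first. It does not occur in the first $\nu-1$ factors. By invariance, its mean turns the remaining factors into
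$$
\big\langle1,\ f_\nu U^{\tau_{j_{\nu+1}}}f_{\nu+1}\cdots U^{\tau_{j_k}}f_k\big\rangle,
$$
where the sequences act by multiplication. This expression shares no variable with the first $\nu-1$ factors, so the two parts can be averaged separately. By (8), each further mean replaces one power of $U$ by $P_0$, which yields $\mathsf m(f_\nu)\cdots\mathsf m(f_k)$. The induction hypothesis handles the first part. $\square$

## IV. Exact Distribution Shift and Its Optimization

### A. Characterization of the Radius

Let $\mathcal A$ be the set of entrywise nonnegative arrays $a=(a_\Delta,a_\Theta,a_y,a_d)$, of the same shape as $\zeta$, whose four blocks have norms at most $\gamma_1,\gamma_2,\gamma_3,\kappa$, respectively. For a time-invariant gain, define
$$
R_T=\max_{a\in\mathcal A}\ \frac1N\sum_{i=1}^N\sum_{\alpha\ne0}a^\alpha\|H_{i,\alpha}\|_T,\qquad R=\lim_{T\to\infty}R_T. \tag{9}
$$
For SISO systems, this reads
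$$
\begin{aligned}
R_T=\sum_{k=0}^T\gamma_1^k\Big[&\frac1N\sum_i\big(\gamma_1\|\Phi\Phi_u^k\hat u_i\|_T+\gamma_2\|\Phi\Phi_u^ke_i\|_T\big)\\
&+(\gamma_3+\gamma_2\kappa)\|\Phi\Phi_u^k\|_T+\kappa\|\Phi\Phi_u^k\hat\Theta\|_T\Big].
\end{aligned} \tag{10}
$$

**Lemma 2:** (upper bound) Every policy with a time-invariant gain satisfies $\varepsilon_T\le R_T$ for every $T$.

**Proof**: Couple $e$ with a uniformly distributed index $i$ so that $d=e-e_i$ satisfies $\mathbb E\|d\|_T\le\kappa$. By (7),
$$
\|\eta-\hat\eta_i\|_T\le\sum_{\alpha\neq0}\|H_{i,\alpha}\|_T\prod_l\|\xi_l\|_T^{\alpha_l}.
$$
A monomial that involves $d$ has degree one in $d$, and its coefficient does not depend on $i$. The other $\xi_l$ are deterministic. Taking expectations therefore gives the sum in (9) with $a_l=\mathbb E\|\xi_l\|_T$. This array belongs to $\mathcal A$. $\square$

The lower bound applies to time-varying gains as well. Given an admissible policy, define $\bar H_i$ and $\bar R$ by (6) and (9), replacing $\Phi$ by $\bar\Phi$ but keeping the policy's own predictions $\hat u_i$.

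**Lemma 3:** (lower bound) Every admissible policy satisfies $J\ge\hat J+\bar R$ and $\varepsilon\ge\bar R$.

**Proof**: By (2) and $\hat J<\infty$, it suffices to prove the first inequality.

*Step 1: construction of the uncertainty.* Fix $a\in\mathcal A$ and integers $M,W\ge1$. Give each scalar uncertainty $M$ taps. Number the taps $j=1,\dots,rM$, and let $l(j)$ be the uncertainty to which tap $j$ belongs. For signs $s_j$ and delays $\tau_j$, set
$$
\xi_l=\frac{a_l}M\sum_{j:\,l(j)=l}s_jz^{\tau_j}.
$$
Let $\mathbb P_e$ be the translate of $\overline{\mathbb P}_e$ by the resulting signal $d$. Assumption 2 holds, so $J\ge\frac1N\sum_i\|\eta_i\|$, where $\eta_i$ is the true response to $e_i+d$.

Expanding (5) writes $\eta_i-\hat\eta_i$ as a sum over nonempty words $(j_1,\dots,j_k)$ of taps, with terms
$$
\Big(\prod_{\nu=1}^k\frac{s_{j_\nu}a_{l(j_\nu)}}M\Big)F_kz^{\tau_{j_k}}\cdots F_1z^{\tau_{j_1}}v. \tag{11}
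$$
Here $v$ is an entry of $\hat u_i$, an entry of $e_i$, or the unit impulse. We set $v=0$ for words that do not occur. The operators $F_1,\dots,F_{k-1}$ are scalar entries, and $F_k$ is a column, of the stable operators $I$, $\Phi$ or $\Phi\hat\Theta$. These objects depend only on $i$ and $(l(j_1),\dots,l(j_k))$. By causality, (11) vanishes before time $\tau_{j_1}+\dots+\tau_{j_k}$.

*Step 2: isolation of terms.* Call $\tau$ *separated* if $\tau_j>W+\sum_{j'<j}\tau_{j'}$ for all $j$. For a set $S$ of taps, put $\tau_S=\sum_{j\in S}\tau_j$. If $\tau$ is separated, the windows $\{\tau_S,\dots,\tau_S+W\}$ are pairwise disjoint.

For $t\le W$, multiply the value of $\eta_i$ at time $\tau_S+t$ by $\prod_{j\in S}s_j$ and average over independent uniform signs. A word survives only if it uses each tap in $S$ an odd number of times and each other tap an even number of times. Unless it is an ordering of $S$, its total delay then exceeds $\tau_S+W$, and it contributes nothing.

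For $S=\emptyset$, the average is thus the value of $\hat\eta_i$ at time $t$, which we denote by $c_{i,\emptyset,t}$. For $|S|=k\ge1$, it is
$$
c_{i,S,t}(\tau)=\prod_{j\in S}\frac{a_{l(j)}}M\sum_{\substack{\text{orderings}\\ \text{of }S}}\ \sum_{0\le t_0\le\dots\le t_k=t}v_{t_0}\prod_{\nu=1}^kF_\nu[\sigma_\nu+t_\nu,\sigma_\nu+t_{\nu-1}], \tag{12}
$$
with $\sigma_\nu$ as in Lemma 1. Disjointness of the windows and the triangle inequality give
$$
J\ge\frac1N\sum_i\sum_S\sum_{t\le W}\|c_{i,S,t}(\tau)\|\qquad\text{for all separated }\tau. \tag{13}
$$

*Step 3: averaging over delays.* Formula (12) defines a bounded function of all tuples $\tau$. The indicator of the separated tuples has $\mathsf M$-mean one, because the last variable is averaged first. Hence (13) remains true with $c_{i,S,t}$ replaced by $\mathsf Mc_{i,S,t}$.

By Lemma 1, applying $\mathsf M$ to (12) replaces every $F_\nu$ by $\bar F_\nu$. Suppose that $S$ contains $\alpha_l$ taps of uncertainty $l$. Each word in the indices $l$ with these multiplicities arises from exactly $\alpha!$ orderings of $S$. Therefore
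$$
\mathsf Mc_{i,S,t}=\frac{\alpha!\,a^\alpha}{M^{|\alpha|}}(\bar H_{i,\alpha})_t .
$$
There are $\prod_l\binom M{\alpha_l}$ such sets, so
$$
J\ge\hat J_W+\frac1N\sum_i\sum_{\alpha\ne0}\Big[\prod_l\binom M{\alpha_l}\frac{\alpha_l!}{M^{\alpha_l}}\Big]a^\alpha\|\bar H_{i,\alpha}\|_W .
$$
Only terms with $|\alpha|\le W+2$ are nonzero, and each bracket tends to one as $M\to\infty$. Take this limit, maximize over $a$, and let $W\to\infty$. $\square$

**Theorem 1:** Suppose that the samples are summable. For every admissible policy with a time-invariant gain,
$$
\varepsilon=R\qquad\text{and}\qquad J=\hat J+R,
$$
where infinite values are allowed.

**Proof**: Here $\bar\Phi=\Phi$, so $\bar R=R$. Lemmas 2 and 3 and (2) give $\hat J+R\le J\le\hat J+\varepsilon\le\hat J+R$. $\square$

**Remark 1:** The second identity shows that, in the long-horizon limit, passing to a Wasserstein ball of radius $R$ loses nothing for the cost $h=\|\cdot\|$. The matching lower bound uses only strictly causal model errors with finite impulse response.

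**Remark 2:** By Lemma 2, $R_T$ can serve as the radius in (3) on any horizon. For a fixed gain it is convex in the bias. If $\gamma_1\|\Phi_u\|_T\le\rho<1$, bounding each scalar convolution by a product of norms gives
$$
R_T\le\frac{\|\Phi\|_T}{1-\rho}\Big[\frac1N\sum_i(\gamma_1\|\hat u_i\|_T+\gamma_2\|e_i\|_T)+\gamma_3+\kappa(\|\hat\Theta\|_T+\gamma_2)\Big].
$$
Since $\gamma_1\|\hat u_i\|_T\le\rho\|\hat y_0+\hat\Theta e_i\|_T+\gamma_1\|\phi_u\|_T$, this is at most the radius in [4, Theorem 3].

### B. Optimization Over Affine Policies

Let $\bar e=\frac1N\sum_ie_i$, and let $s_e=\frac1N\sum_i\|e_i-\bar e\|$ be the spread of the samples.

**Theorem 2:** Suppose that the samples are summable. For every admissible policy $\pi$, there is an admissible policy $\pi'$ with a time-invariant gain and the same mean prediction such that
$$
\varepsilon(\pi')\le(1+s_e/\kappa)\,\varepsilon(\pi),\qquad J(\pi')\le(1+s_e/\kappa)\,J(\pi).
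$$
In particular, if $N=1$, then $\pi'$ has the same prediction as $\pi$ and no larger long-horizon radius.

**Proof**: Let $\bar\eta=\frac1N\sum_i\hat\eta_i$ and $d_i=e_i-\bar e$. Define $\pi'$ by the response $\bar\Phi$ and the offset $\bar\eta-\bar\Phi(\hat y_0+\hat\Theta\bar e)$. This pair satisfies (4), because $[I\ \ {-\hat G}]\bar\eta=\hat y_0+\hat\Theta\bar e$. Put
$$
Y(\zeta)=\bar\Phi(I-\zeta_\Delta\bar\Phi_u)^{-1}(\hat\Theta+\zeta_\Theta)=\sum_\alpha Y_\alpha\zeta^\alpha .
$$
The predictions of $\pi'$ are $\bar\eta+Y(0)d_i$, which are summable. Substituting them into (6) shows that the expansion for $\pi'$ is
$$
\frac1N\sum_j\bar H_j(\zeta)+\big(Y(\zeta)-Y(0)\big)d_i .
$$
The terms of $\bar H_j$ that involve $\zeta_d$ are $Y(\zeta)\zeta_d$. Taking $a_d=\kappa\iota_l$ in (9) therefore gives $\sum_\alpha a^\alpha\|Y_\alpha\iota_l\|\le\bar R/\kappa$ for all $a\in\mathcal A$ and all $l$. Hence
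$$
\sum_\alpha a^\alpha\|Y_\alpha d_i\|\le\|d_i\|\bar R/\kappa,
$$
where the sum includes $\alpha=0$. By Theorem 1,
$$
\varepsilon(\pi')\le(1+s_e/\kappa)\bar R,\qquad J(\pi')\le\|\bar\eta\|+(1+s_e/\kappa)\bar R .
$$
The claims follow from Lemma 3 and $\|\bar\eta\|\le\hat J(\pi)$. $\square$

We next allow persistent samples and a different policy for each horizon.

*Definition* 2. (Worst-case amplification) Let
$$
\Lambda_T(\Phi)=\sup_\Delta\|V(\Delta)\hat\Theta\|_T,\qquad\Lambda_T^\star=\inf_\Phi\Lambda_T(\Phi).
$$
The supremum is over time-invariant $\Delta$ with $\|\Delta\|\le\gamma_1$. The infimum is over all responses in (4), including time-varying ones. Both quantities are nondecreasing in $T$, with limits $\Lambda(\Phi)$ and $\Lambda^\star$.

**Proposition 1:** For every horizon and arbitrary samples,
$$
\kappa\Lambda_T^\star\le\inf_\pi\varepsilon_T(\pi)\le c_0\Big(1+\kappa+\frac1N\sum_i\|e_i\|_T\Big)\Lambda_T^\star,
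$$
where $c_0$ depends only on $\gamma_2$, $\gamma_3$, $\|\hat\Theta^{-1}\|$ and $\|\hat\Theta^{-1}\hat y_0\|$.

**Proof**: Fix a policy, a mismatch $\Delta$, and a signal $d$ with $\|d\|_T=1$. Take $\tilde\Theta=0$ and $\tilde y_0=0$, and add $\kappa d/\lambda$ to the sample with probability $\lambda$. The 1-Lipschitz function $\max\{\|\eta\|_T-\max_i\|\hat\eta_i\|_T,0\}$ vanishes at every prediction. Its true expectation is at least $\kappa\|V(\Delta)\hat\Theta d\|_T-O(\lambda)$. Letting $\lambda\to0$ proves the lower bound.

For the upper bound, take $\phi=0$. Then
$$
\eta=V(\Delta)\hat\Theta\big[e+\hat\Theta^{-1}(\hat y_0+\tilde y_0+\tilde\Theta e)\big],
$$
and $\hat\eta_i$ is given by the same formula with $e=e_i$ and no mismatch. The Wasserstein distance is at most the sum of the two expected norms. Finally, $\mathbb E\|e\|_T\le\kappa+\frac1N\sum_i\|e_i\|_T$. $\square$

Thus $\Lambda_T^\star$ gives the best radius up to constants when the samples are summable and $\kappa$ is fixed. It gives the best radius per time step, again up to constants, when $\kappa$ is proportional to $T$ and $\frac1N\sum_i\|e_i\|_T=O(T)$.

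For $\Phi\in\mathcal S$, evaluate the power series $\Phi_u$ at complex points and define
$$
\mu(\Phi)=\max_{|z_0|\le1}\|\Phi_u(z_0)\|,\qquad\gamma^\star=\Big(\inf_{\Phi\in\mathcal S}\mu(\Phi)\Big)^{-1}\in(0,\infty].
$$
This minimization is convex. For SISO systems it is an $\mathcal H_\infty$ problem.

**Theorem 3:** The following statements hold.

1. For $\Phi\in\mathcal S$, write $V(\zeta_\Delta)\hat\Theta=\sum_\alpha V_\alpha\zeta_\Delta^\alpha$. Then
$$
\Lambda(\Phi)=\sup_{a\ge0,\ \|a\|\le\gamma_1}\ \max_l\sum_\alpha a^\alpha\|V_\alpha\iota_l\|, \tag{14}
$$
where $a$ ranges over $q\times m$ matrices. For SISO systems,
$$
\Lambda(\Phi)=\sum_{k\ge0}\gamma_1^k\|\Phi\Phi_u^k\hat\Theta\|. \tag{15}
$$
2. $\Lambda^\star=\inf_{\Phi\in\mathcal S}\Lambda(\Phi)$.
3. For $\Phi\in\mathcal S$, $\Lambda(\Phi)<\infty$ if and only if $\gamma_1\mu(\Phi)<1$. Hence $\Lambda^\star<\infty$ if and only if $\gamma_1<\gamma^\star$.

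**Proof**: Use the auxiliary data $N=1$, $e_1=\hat y_0=0$, $\gamma_2=\gamma_3=0$ and $\kappa=1$, with $\phi=0$. For these data, $\hat J_T=0$ and $J_T=\Lambda_T(\Phi)$.

Proof of 1): This is Theorem 1 for the auxiliary data.

Proof of 2): The inequality $\le$ is immediate. Suppose $\Lambda^\star<\infty$, and choose $\Phi^{(T)}$ with $\Lambda_T(\Phi^{(T)})\le\Lambda^\star+1/T$. Then $\|\Phi^{(T)}\|_T\le(\Lambda^\star+1)\|\hat\Theta^{-1}\|$. A diagonal subsequence therefore converges entrywise to a response $\Phi$ satisfying (4).

For fixed $T'$ and $\Delta$, the norm $\|V(\Delta)\hat\Theta\|_{T'}$ is a continuous function of finitely many entries of the response. Hence $\Lambda(\Phi)\le\Lambda^\star$, and in particular $\Phi\hat\Theta$ is stable. Lemma 3 and Theorem 1, applied to the auxiliary data, give $\Lambda(\bar\Phi)=\bar R\le\Lambda(\Phi)$.

Proof of 3): Suppose $\beta\gamma_1\mu(\Phi)<1$ for some $\beta>1$. Let $X$ be a constant complex matrix with $\|X\|\le\beta\gamma_1$. Then $I-X\Phi_u(z_0)$ is nonsingular for $|z_0|\le1$, so $I-X\Phi_u$ has a stable inverse by Wiener's lemma. Inversion is continuous, and therefore
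$$
V(X)\hat\Theta=\Phi\hat\Theta+V(X)X\Phi_u\hat\Theta
$$
has norm at most some $c$ on this compact set of matrices. Cauchy's formula gives $(\beta a)^\alpha\|V_\alpha\|\le c$ for every $a$ in (14). Thus $\Lambda(\Phi)\le c(1-1/\beta)^{-qm}$.

Conversely, suppose (14) is finite. Then $V(X)\hat\Theta$, and hence $V(X)$, is stable for every complex $X$ with $\|X\|\le\gamma_1$. So is $(I-X\Phi_u)^{-1}=I+X\Phi_u(I-X\Phi_u)^{-1}$. It follows that $I-X\Phi_u(z_0)$ is nonsingular for $|z_0|\le1$.

If some column $v=\Phi_u(z_0)\iota_l$ had $\|v\|\ge1/\gamma_1$, choose a row $\varrho$ with unimodular entries and $\varrho v=\|v\|$. Then $X=\iota_l\varrho/\|v\|$ has norm at most $\gamma_1$ and satisfies $X\Phi_u(z_0)\iota_l=\iota_l$, a contradiction. $\square$

**Remark 3:** A frequency-domain threshold is to be expected from robust stability theory [7], [8]. Theorem 3 also gives the value of the worst-case gain below the threshold, and shows that time-varying gains cannot lower its long-horizon optimum. For scalar time-invariant operators, the induced 1-norm is the peak-to-peak gain. Formula (15) is thus a time-invariant counterpart of [5]: norms of powers of $\Phi_u$ take the place of powers of its norm.

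### C. Divergence Near the Margin

**Theorem 4:** Let $m=q=1$. Suppose that $A$ has an eigenvalue outside the unit circle and none on it. Then $\gamma^\star<\infty$, and there are $c_1,c_2>0$, depending only on the nominal model, such that
$$
c_1\Big(1-\frac{\gamma_1}{\gamma^\star}\Big)^{-3/2}\le\Lambda^\star\le c_2\Big(1-\frac{\gamma_1}{\gamma^\star}\Big)^{-3/2}\qquad\text{for }0<\gamma_1<\gamma^\star .
$$
The response that minimizes $\mu$ satisfies the upper bound for all these $\gamma_1$.

**Proof**: We use two classical facts.

- (F1) Let $Q$ be a nonconstant polynomial with all zeros in the open unit disk, and let $f_0\in\mathcal H_\infty$. Then $f_0+Q\mathcal H_\infty$ has a unique element of least supremum norm. It is a constant multiple of a Blaschke product of degree less than $\deg Q$ [13].
- (F2) If a smooth real function $\varphi$ satisfies $|\varphi''|\ge\lambda>0$ on an interval $I$, then $|\int_Ie^{\mathrm i\varphi}|\le8\lambda^{-1/2}$ (van der Corput's lemma [14, Ch. VIII]).

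*Step 1: interpolation conditions.* Let $\Pi(z)=\prod_{|\lambda|>1}(1-\lambda z)$, over the eigenvalues of $A$ with multiplicity. Then $\hat G=G_s/\Pi$ and $\hat\Theta=\Theta_s/\Pi$, where $G_s$, $\Theta_s$ and $\Theta_s^{-1}$ are stable. The unstable modes are controllable and observable, so $G_s$ is nonzero at the zeros of $\Pi$.

A real series $f=\Phi_u$ defines an element of $\mathcal S$ exactly when $f=z\Pi f_1$ with both $f_1$ and $(1+zG_sf_1)/\Pi$ stable. A stable series remains stable after division by $\Pi$ exactly when it vanishes at the zeros of $\Pi$, with multiplicity. The second condition therefore prescribes the Taylor data of $f_1$ at those zeros.

Put $Q=z\Pi^2$ and fix one feasible $f_0$. The feasible $f$ are then the real stable elements of $f_0+Q\mathcal H_\infty$, and $f=0$ is not among them. The minimizer in (F1) is nonzero, stable, and real by uniqueness. Hence $\gamma^\star<\infty$, and the minimizer is $b/\gamma^\star$ for a Blaschke product $b$ with $\deg b<\deg Q$. Since $b$ vanishes at the zeros of $\Pi$, it is not a monomial.

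From now on, put $\theta=1-\gamma_1/\gamma^\star$.

*Step 2: upper bound.* Split the coefficients of $b^k$ at index $k$. The Cauchy–Schwarz inequality and Parseval's identity, applied to $b^k$ and its derivative, give
$$
\|b^k\|\le\sqrt k+\sqrt{2/k}\;k\max_{|z|=1}|b'(z)|=O(\sqrt k).
$$
For $\Phi_u=b/\gamma^\star$, formula (15) gives
$$
\Lambda(\Phi)\le\|\Phi\hat\Theta\|\sum_{k\ge0}(1-\theta)^k\|b^k\|=O(\theta^{-3/2}).
$$

*Step 3: powers of a feasible response stay close to powers of $b$.* Take any $\Phi\in\mathcal S$ with $\Lambda(\Phi)<\infty$, and set $v=\gamma_1\Phi_u$. By Theorem 3, $|v|<1$ on the closed disk. By Step 1, $v-(1-\theta)b$ vanishes at the zeros of $Q$, with multiplicity.

For a polynomial $P$, write $P^*(z)=z^{\deg P}\overline{P(1/\bar z)}$. Express $b$ as $P/P^*$ with all zeros of $P$ in the open disk. Choose a divisor $Q_1$ of $Q$ of degree $\deg P+1$, and put
$$
\psi=\frac{z(P^*)^2}{Q_1Q_1^*}.
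$$
On the unit circle, $\psi b=|P|^2/|Q_1|^2=|\psi|$. Rescale $Q_1$ so that $0<\psi_0\le|\psi|\le1$ there. The constant $\psi_0$ depends only on the model.

The function
$$
\chi=\theta-\psi\big(v-(1-\theta)b\big)
$$
is analytic in the disk and continuous on its closure, and $\chi(0)=\theta$. On the circle,
$$
\chi=\theta(1-|\psi|)+|\psi|(1-v\bar b).
$$
Hence $\operatorname{Re}\chi\ge0$ on the circle, and so in the disk. The same identity gives $\psi_0|v-b|\le|\chi|+\theta$ on the circle.

Let $\chi_k=k\chi/(1+k\chi)$. Since $\operatorname{Re}\chi\ge0$,
$$
|\chi_k|^2\le\operatorname{Re}\chi_k,\qquad\min\{1,k|\chi|\}\le2|\chi_k| .
$$
With normalized arc length, the mean value property gives $\|\chi_k\|_{L^2}^2\le\chi_k(0)\le k\theta$. On the circle we also have
$$
|v^k-b^k|\le\min\{2,k|v-b|\}\le\frac{4|\chi_k|+k\theta}{\psi_0}.
$$
Therefore
$$
\|v^k-b^k\|_{L^2}\le\frac5{\psi_0}\sqrt{k\theta}\qquad\text{whenever }k\theta\le1. \tag{16}
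$$

*Step 4: lower bound.* Write $b(e^{\mathrm i\omega})=e^{\mathrm i\beta(\omega)}$. Because $b$ is not a monomial, there is an interval $I\subset[0,2\pi]$ on which $|\beta''|\ge\lambda_0>0$. By (16), there is $c_3\in(0,1]$, depending only on the model, such that
$$
\Big|\int_Iv^k\bar b^{\,k}\,d\omega\Big|\ge\frac{|I|}2\qquad\text{for }1\le k\le c_3/\theta .
$$
Expand $v^k$ in its power series and apply (F2) to each phase $t\omega-k\beta(\omega)$. This bounds the same integral by $8(\lambda_0k)^{-1/2}\|v^k\|$. Thus
$$
\|v^k\|\ge\frac{|I|\sqrt{\lambda_0k}}{16}\qquad\text{for }1\le k\le c_3/\theta .
$$
Keeping only the input component in (15), we obtain
$$
\Lambda(\Phi)\ge\frac1{\gamma^\star\|\hat\Theta^{-1}\|}\sum_{k\ge1}\|v^k\|\ge c_1\theta^{-3/2}\qquad\text{for }\theta\le c_3 .
$$
For $\theta>c_3$, use $\Lambda(\Phi)\ge\|\Phi_y\hat\Theta\|\ge1$ and decrease $c_1$ if necessary. Statement 2 of Theorem 3 transfers the bound to $\Lambda^\star$. $\square$

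**Remark 4:** The exponent has two sources. About $1/\theta$ passes around the mismatch loop matter, as in a geometric series. In addition, every feasible response is nearly all-pass, and its nonlinear phase spreads an impulse so that $k$ passes multiply the 1-norm by at least a constant times $\sqrt k$. In particular, no radius of order $1/(1-\gamma_1\mu)$, with a constant independent of $\gamma_1$ and $T$, is valid for the $\mu$-optimal response.

## V. Examples

The examples compare $\gamma^\star$ with the small-gain margin $\gamma_{\rm sg}=1/\inf\|\Phi_u\|$, where the infimum is over responses with $\Phi\hat\Theta$ stable. By Section III-B, it suffices to minimize over $\mathcal S$. All values are obtained analytically.

*A first-order model.* Let $A=L=2$, $B=C=1$ and $D=0$. The conditions on $f=\Phi_u$ are $f(0)=f(\tfrac12)=0$ and $f'(\tfrac12)=4$. Every such $f$ is
$$
b(z)=z\,\frac{z-1/2}{1-z/2}
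$$
times an analytic function that equals $6$ at $z=\frac12$. By the maximum principle, $f=6b$ is optimal and $\gamma^\star=1/6$.

Since $|5t-7|\le2^t$ for $t\ge1$,
$$
\|f\|\ge\sum_{t\ge1}(5t-7)2^{-t}f_t=\tfrac52f'(\tfrac12)-7f(\tfrac12)=10,
$$
with equality for $f=-2z+8z^3$. Thus $\gamma_{\rm sg}=1/10$. For $1/10\le\gamma_1<1/6$, no stabilizing response satisfies the small-gain condition. Nevertheless $\Lambda^\star$ is finite there, and it is comparable to $(1-6\gamma_1)^{-3/2}$.

*A gap proportional to the order.* Take a minimal realization of
$$
\hat G(z)=\sum_{j=1}^n\frac{1-z_j}{z-z_j},\qquad z_j=1-e^{-2\pi j},
$$
with any $L$ satisfying Assumption 1. The conditions are $f(0)=f(z_j)=0$ and $(1-z_j)f'(z_j)=-1$. The function $\sin\log(1-z)$ satisfies them and is bounded by $\cosh(\pi/2)$ in the disk. By (F1), $\gamma^\star\ge1/\cosh(\pi/2)$.

On the other hand, for $t\ge1$,
$$
(1-e^{-2\pi})(1-z_j)\,tz_j^{t-1}=(z_{j+1}-z_j)\,tz_j^{t-1}\le z_{j+1}^t-z_j^t .
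$$
The right-hand sides sum over $j$ to at most one. Every feasible $f$ therefore satisfies
$$
n=\sum_j(1-z_j)|f'(z_j)|\le\frac{\|f\|}{1-e^{-2\pi}} .
$$
Hence, for every $n$,
$$
\gamma^\star>0.39\qquad\text{and}\qquad\gamma_{\rm sg}<\frac{1.01}n .
$$

A linear gap is the largest possible under the hypotheses of Theorem 4. Indeed, $\deg b\le2n$, and a stable rational function of degree $k$ has 1-norm at most $2k+1$ times its supremum norm [15]. Thus $\gamma^\star/\gamma_{\rm sg}\le4n+1$.

## VI. Conclusion

For time-invariant mismatch of unrestricted order, we obtained a Wasserstein radius for affine output feedback with a time-invariant gain. It is valid on every horizon, and exact in the long-horizon limit for admissible policies with summable samples. The long-horizon amplification that governs the best radius is not improved by time-varying gains, and it is finite exactly below a frequency-domain margin. For unstable SISO models without eigenvalues on the unit circle, it diverges at that margin with exponent $3/2$.

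We have not given a convex reformulation of the exact minimization over the gain, nor excluded a benefit from time-varying gains on a fixed finite horizon. Mismatch of bounded order and the multivariable exponent are also left open.

## References

[1] P. Mohajerin Esfahani and D. Kuhn, "Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations," *Math. Program.*, vol. 171, 2018.

[2] J. Anderson, J. C. Doyle, S. H. Low, and N. Matni, "System level synthesis," *Annu. Rev. Control*, vol. 47, 2019.

[3] F. Micheli, A. Tsiamis, and J. Lygeros, "Data-driven distributionally robust system level synthesis," arXiv:2405.18142, 2024.

[4] Y. Li, J. Shi, C. N. Jones, N. Yorke-Smith, and T. Keviczky, "Distributionally robust system level synthesis with output feedback affine control policy," arXiv:2508.05466, 2025.

[5] M. Khammash and J. B. Pearson, "Performance robustness of discrete-time systems with structured uncertainty," *IEEE Trans. Autom. Control*, vol. 36, 1991.

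[6] N. Matni and A. A. Sarma, "Robust performance guarantees for system level synthesis," arXiv:1909.10092, 2020.

[7] B. Bamieh and M. Dahleh, "On robust stability with structured time-invariant perturbations," *Syst. Control Lett.*, vol. 21, 1993.

[8] P. P. Khargonekar, T. T. Georgiou, and A. M. Pascoal, "On the robust stabilizability of linear time-invariant plants with unstructured uncertainty," *IEEE Trans. Autom. Control*, vol. 32, 1987.

[9] J. S. Shamma and M. A. Dahleh, "Time-varying versus time-invariant compensation for rejection of persistent bounded disturbances and robust stabilization," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[10] N. Nikolski, "In search of the invisible spectrum," *Ann. Inst. Fourier*, vol. 49, 1999.

[11] J.-P. Kahane, "Sur certaines classes de séries de Fourier absolument convergentes," *J. Math. Pures Appl.*, vol. 35, 1956.

[12] O. Szehr and R. Zarouf, "$l_p$-norms of Fourier coefficients of powers of a Blaschke factor," arXiv:1701.02358, 2017.

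[13] D. Sarason, "Generalized interpolation in $H^\infty$," *Trans. Amer. Math. Soc.*, vol. 127, 1967.

[14] E. M. Stein, *Harmonic Analysis*. Princeton University Press, 1993.

[15] S. Boyd and J. Doyle, "Comparison of peak and RMS gains for discrete-time systems," *Syst. Control Lett.*, vol. 9, 1987.
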